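# Amplifying a Diagnosis That Cannot Be Restarted

Claude

*Autonomous unpublished manuscript*

**Sharp Thresholds, Flags, and Error Exponents**

## Abstract

Majority voting makes any error below $1/2$ arbitrarily small, provided the procedure can be rerun. When one test permanently blocks others, a second run may be illegal. We determine how accurate a diagnostic policy must be for amplification to remain possible.

Every access rule with always-legal repetition has an integer width $N$, and the threshold is exactly $1/(2N)$. Below it, one amplifier works for arbitrary hypothesis sets and unknown observation laws. At it, a model with $2N$ states admits no improvement. We also determine the optimal amplification exponent for every rule.

For subset-closed rules, $N$ counts maximal chains of intersections of maximal feasible test sets. The smallest threshold with $m$ tests is $1/(2\,m!)$. For Boolean tests with a common noise rate it has order $2^{-m}$. Both extremes occur under order-complex admissibility.

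**Status.** All claims rest on the written proofs. No computation or proof assistant was used.

## 1 Majority voting without a second attempt

Consider a fixture with three probes, any two of which can be attached. An attached probe can be read repeatedly but never removed. We are given a procedure that diagnoses every possible fault with error at most $\varepsilon$. Can further readings make the error arbitrarily small?

Independent reruns may request different pairs of probes, so ordinary voting is unavailable. The answer is yes for $\varepsilon<1/12$, and in general no for $\varepsilon=1/12$. The fixture has three final configurations, but the threshold counts the six orders in which they can be reached.

The working paper *Causal Self-Diagnosis with Noisy Tests* [3] studies this kind of irreversible access. For a finite hypothesis set $H$ and known channels, it characterizes reliable diagnosis by an oracle decision tree. Its argument shows that the limiting worst-state error is either zero or at least $1/|H|$. That bound vanishes as $H$ grows, and its Appendix A leaves infinite hypothesis sets untreated.

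We ask whether the access rule alone forces a gap above zero, and how large the gap is. Sections 4–6 give its exact value. Section 7 gives the best guaranteed rate of error reduction below the threshold. Section 8 treats the order-complex rules and Boolean tests of [3].

## 2 Earlier work and the extent of the claim

With unrestricted access, pairwise separation governs finite controlled hypothesis testing [5], and repetition simulates noiseless queries [6]. Pairwise separation is insufficient under irreversible access, as shown in [3] and by Kazeminajafabadi and coauthors [8]. The latter also give a valid stopping rule and a planning program for a supplied finite model. We determine the exact number of states that replaces "two."

Komm and coauthors [9] observe that repetition cannot amplify an online algorithm. They obtain high-probability competitive ratios for problems in which the algorithm can be reset. Our setting has no resets.

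The closest combinatorial work is that of Bousquet, Hanneke, Moran, and Zhivotovskiy [2]. For finite binary concept classes, they equate the largest minimal unrealizable sample with a parameter governing when a strong majority can be projected back into the class. The link between obstruction size and voting margin is theirs. We evaluate the obstruction size for every access rule, and we implement the vote during one irreversible experiment without knowing the model.

Several ingredients have precedents. Our covers are a form of simulation [10]. The obstruction resembles the canonical instance of a conjunctive query [4]. Advancing a population of runs in stages recalls Aldous and Vazirani [1]. The lower bound in Section 7 embeds a hypothesis-exclusion problem, whose unrestricted exponent was determined by Mishra, Nussbaum, and Wilde [11].

## 3 An irreversible-access contract

Let $\mathcal E$ be a library of $m$ tests. If $J$ is the set already executed, test $e$ is legal exactly when $A(J,e)=1$, and executing it changes $J$ to $J\cup\{e\}$. Tests in $J$ are always legal. We assume that some test is legal initially.

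A *model* consists of a nonempty set $H$, a label map $\ell$ into a finite set, and observation laws $K_e(\cdot\mid h)$. Given the fixed state $h$ and the entire past, a reading of $e$ has law $K_e(\cdot\mid h)$. Neither $H$ nor the observation spaces need be finite.

A *policy* selects legal tests and reports a label, possibly using private coins. It has a finite *budget* $\mathbf n=(n_e)$, meaning that it reads $e$ at most $n_e$ times. The *floor* of a model is

$$
\inf_\Pi\ \sup_{h\in H}\operatorname{err}_h(\Pi),
$$

where all finite budgets are allowed. Following [3], the label is *reliably acquirable* when the floor is zero.

An *oracle tree* is a deterministic legal decision tree, without repeated queries, in which querying $e$ returns the law $K_e(\cdot\mid h)$. We use the following consequence of [3, Theorem 6.2].

**Lemma 3.1 (Oracle reduction).** *Suppose $H$ and the alphabets are finite. Every policy's vector of statewise errors is a convex combination of the error vectors of oracle trees. Every such combination is a limit of policy error vectors.*

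*Proof.* Draw the private coins and one uniform variable per potential reading in advance. With these fixed, each reading is a function of the selected test's law, and the policy becomes an oracle tree.

Conversely, repeated readings identify one of finitely many laws with vanishing error. Use them to follow a tree, reporting arbitrarily on an impossible branch. Decoding mistakes cannot cause illegal moves, because legality ignores answers. Private coins implement mixtures. □

### 3.1 The width of a rule

A *legal word* is a sequence of distinct tests that can be executed in that order. Write $S(\sigma)$ for the set of its letters, and $\sigma\preceq\tau$ when $\sigma$ is a prefix of $\tau$. A nonempty prefix-closed set of legal words is a rooted tree, whose maximal words are its *leaves*.

**Definition 3.2.** Such a tree $T$ is a *cover* if there is a map $\varphi$ from all legal words to $T$ satisfying

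$$
S(\sigma)\subseteq S(\varphi(\sigma)),\qquad
\sigma\preceq\tau\ \Longrightarrow\ \varphi(\sigma)\preceq\varphi(\tau). \tag{1}
$$

The *width* $N=N(A)$ is the smallest number of leaves in a cover. A cover is *irredundant* if no proper subset of its leaves, together with their prefixes, is a cover.

A cover can serve any legal sequence of requests as they arrive, perhaps by executing some tests early. We always let $\varphi$ fix the empty word. The tree of all legal words is a cover, so $1\le N\le m!$.

## 4 What parallel copies permit

Write $\operatorname{kl}(p\|q)$ for binary relative entropy.

**Theorem 4.1 (Amplification without restarting).** *From the rule $A$, a policy $\Pi$ of budget $\mathbf n$, and an integer $k\ge1$, one can construct a policy $\Pi_k$ of budget $k\mathbf n+\mathbf 1$ such that, in every model and at every state,*

$$
\operatorname{err}_h(\Pi_k)\le
\mathbb P\left\{\operatorname{Binomial}\bigl(k,\operatorname{err}_h(\Pi)\bigr)\ge\frac{k}{2N}\right\}. \tag{2}
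$$

*If $\operatorname{err}_h(\Pi)\le\varepsilon<1/(2N)$, this is at most $\exp[-k\operatorname{kl}(\tfrac1{2N}\|\varepsilon)]$.*

*Proof.* Fix a cover with $N$ leaves, and let $N_v$ count the leaves extending $v$. Start $k$ copies of $\Pi$ with independent coins and separate histories. Each copy has either finished or issued a pending request. The word $\sigma$ of an unfinished copy lists its distinct requests in order, including the pending one.

The amplifier keeps the word $v\in T$ that it has actually executed, together with a set of retained copies. It maintains $v\preceq\varphi(\sigma)$ for every unfinished retained copy. Starting with the empty word and all copies, it repeats the following steps.

1. While an unfinished retained copy has $\varphi(\sigma)=v$, answer its request with a fresh reading. By (1), this is a legal repetition.
2. If $v$ is a leaf, all retained copies have finished. Report a most frequent label among them.
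3. Otherwise assign each unfinished retained copy to the unique child $w$ of $v$ with $w\preceq\varphi(\sigma)$. Let $c_w$ count the copies assigned to $w$ together with all finished copies. Move to a child maximizing $c_w/N_w$, execute its last test once, and discard the unfinished copies assigned elsewhere.

Monotonicity in (1) preserves the invariant. Each test receives at most $kn_e$ readings in step 1 and one in step 3.

Suppose $c$ copies are retained before step 3. Since $\sum_wc_w\ge c$ and $\sum_wN_w=N_v$, the selected child has $c_w/N_w\ge c/N_v$. Thus at least $k/N$ copies take part in the final vote. If that vote is wrong, at least half of them are wrong.

The retained copies were selected using their observations, so they need not be independent. To handle this, fix $h$ and give every copy, for every test, an independent tape of readings drawn in advance. Serving the next unread entry gives the correct joint law, because the choice of entry depends only on the past.

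Let $Z$ count the copies that would err if run to completion on their own tapes, including those that are discarded. Then $Z$ has the binomial law in (2), and a wrong final vote implies $Z\ge k/(2N)$. The exponential estimate is the Chernoff–Hoeffding bound [7]. □

For $\varepsilon=(1-\gamma)/(2N)$, the inequality $\operatorname{kl}(p\|q)\ge(p-q)^2/(2p)$, valid for $q\le p$, shows that

$$
k=\left\lceil4N\gamma^{-2}\log(1/\delta)\right\rceil
$$

copies give error at most $\delta$. The amplifier uses no knowledge of $H$, the observation laws, or $\varepsilon$.

## 5 Irredundant covers: a matching obstruction

Let $T$ be an irredundant cover with leaf set $X$. Define a model with states $(x,b)\in X\times\{0,1\}$, label $b$, and deterministic answers

$$
r_e(x,b)=
\begin{cases}
\text{the prefix of }x\text{ ending in }e,&e\in S(x),\\
(x,b),&e\notin S(x).
\end{cases} \tag{3}
$$

Call the second kind of answer a *disclosure*.

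**Lemma 5.1 (One unavoidable mistake).** *In model (3), every oracle tree errs somewhere. For every $h=(x,b)$, there is a tree $D_h$ that errs only at $h$ and whose first query is the first letter of $x$.*

*Proof.* *Every tree errs.* When a tree's query word becomes $\sigma e$, reply with the prefix of $\varphi(\sigma e)$ ending in $e$. Let $\sigma_*$ be the word at which it stops. For any leaf $x'\succeq\varphi(\sigma_*)$, all replies are prefixes of $x'$. Both $(x',0)$ and $(x',1)$ therefore follow this branch. Hence

$$
\text{the tree errs at }(x',0)\text{ or }(x',1)
\text{ for every leaf }x'\succeq\varphi(\sigma_*). \tag{4}
$$

*The mistake can be placed anywhere.* Put $X'=X\setminus\{x\}$. If $X'$ is empty, report $1-b$. Otherwise consider the following finite game. An examiner names tests forming a legal word. After each test $e$, an opponent must reply with a word ending in $e$, so that all replies so far are prefixes of one leaf in $X'$. The opponent loses if it has no such reply. It wins if it answers every test in a maximal legal word.

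Suppose the opponent has a winning strategy. Let $\varphi'(\sigma)$ be its longest reply when the examiner plays $\sigma$. Every other reply is a prefix of this one, so $\varphi'$ satisfies (1). Its values are prefixes of leaves in $X'$, contradicting irredundancy.

The examiner therefore has a winning strategy. Follow it using the observed answers. At a disclosure, report the disclosed bit. At any other answer that is not a permitted reply, report $1-b$. One of these events must occur, since the strategy wins.

If the true leaf is in $X'$, every answer is a disclosure or a permitted reply, so the report is correct. At $(x,1-b)$, either ending is correct. By (4), the tree errs at the only remaining state $h$.

*The first query can be prescribed.* If this tree makes no query, prepend the first letter of $x$. Otherwise let $e$ be its first query. By (4), $\varphi(e)\preceq\varphi(\sigma_*)\preceq x$. Simulate the tree by executing the remaining letters of $\varphi(\sigma)$ whenever its query word becomes $\sigma$. The reports are unchanged, and the first test executed is the first letter of $x$. □

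**Theorem 5.2 (Sharp threshold).** *Under a rule of width $N$, every floor is either zero or at least $1/(2N)$. Some model with $2N$ states has floor exactly $1/(2N)$, even with binary outcomes and positive likelihoods. Every irredundant cover has exactly $N$ leaves.*

*Proof.* If the floor is below $1/(2N)$, some policy has worst-state error below that value. Theorem 4.1 then makes the floor zero.

In model (3), Lemmas 3.1 and 5.1 give $\sum_h\operatorname{err}_h\ge1$ for every policy. The uniform mixture of the trees $D_h$ has error $1/(2|X|)$ at every state. The floor is therefore $1/(2|X|)$. The first assertion gives $|X|\le N$, and the definition of width gives equality.

Finally, replace the distinct answers of each test by distinct Bernoulli laws with parameters in $(0,1/2)$. This preserves the oracle trees, and hence the floor. □

In particular, the width can be found greedily. Start with all maximal legal words and delete leaves for as long as the remaining ones generate a cover. The order of deletion does not affect the final count.

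**Corollary 5.3 (The replacement for pairwise separation).** *For finite $H$, a label is reliably acquirable exactly when it is reliably acquirable on every subset of at most $2N$ states, with the rule held fixed. For no rule can $2N$ be reduced.*

*Proof.* Let $C$ be a minimal subset on which acquisition fails. For each $h\in C$, choose a policy with error at most $\delta$ on $C\setminus\{h\}$. Their uniform mixture has error at most $1/|C|+\delta$ throughout $C$. The floor on $C$ thus lies in $(0,1/|C|]$, so $|C|\le2N$. Model (3) shows sharpness. □

## 6 Subset-closed rules: counting flags

A family $\mathcal F\subseteq2^{\mathcal E}$ containing $\varnothing$ defines the rule

$$
A(J,e)=\mathbf1\{J\cup\{e\}\in\mathcal F\}\qquad(J\in\mathcal F). \tag{5}
$$

Suppose $\mathcal F$ is closed under taking subsets, as it is for the recovery rules of [3, Section 11]. Call a set *closed* if it is an intersection of one or more maximal members of $\mathcal F$. Write $\overline J$ for the smallest closed set containing $J\in\mathcal F$. A *flag* is a maximal chain of closed sets.

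**Theorem 6.1 (Flag formula).** *The width of a subset-closed rule equals its number of flags.*

*Proof.* Fix an ordering of the tests. To a chain $\overline\varnothing=C_0\subset\cdots\subset C_j$, associate the legal word listing $C_0$, then $C_1\setminus C_0$, and so on, each in the fixed order.

For the upper bound, take all prefixes of flag words. Assign to each legal word $\sigma$ a saturated chain from $\overline\varnothing$ to $\overline{S(\sigma)}$, recursively extending the chain assigned to its predecessor. Every such chain begins a flag. Sending $\sigma$ to the word of its chain satisfies (1).

For the lower bound, take any cover. If $S(\tau)$ is a maximal member $G$, then $S(\varphi(\tau))=G$. Now suppose $S(\sigma)=C$ is closed. For every maximal $G\supseteq C$, the word $\sigma$ extends to an ordering of $G$. Hence $S(\varphi(\sigma))\subseteq G$. Intersecting over these $G$ gives $S(\varphi(\sigma))=C$.

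The image of a flag word is therefore a leaf whose prefix sets include the entire flag. The closed prefix sets of a word form a chain, so they can include only one flag. Distinct flags give distinct leaves. □

| Access rule | Maximal feasible sets | Threshold |
|---|---|---|
| Unrestricted | $1$ | $1/2$ |
| The latch of [3]: one free test, one exclusive pair | $2$ | $1/4$ |
| $t$ independent exclusive pairs | $2^t$ | $1/(2^{t+1}t!)$ |
| Any $s$ of $m$ tests, $1\le s<m$ | $\binom ms$ | $(m-s)!/(2\,m!)$ |
| Any $m-1$ of $m$ tests | $m$ | $1/(2\,m!)$ |

The last rule forbids only the complete library. Since $N\le m!$, it nevertheless has the smallest threshold of any rule on $m\ge2$ tests.

## 7 The exact rate of amplification

Theorem 4.1 can sometimes be improved, because a policy's first choice is independent of the state. Exploiting this gives the optimal exponent.

Fix a cover with $N$ leaves. Let $g_1,\dots,g_r$ be their distinct first letters, and let $N_i$ leaves begin with $g_i$. For $I\ge0$, define $p_i(I)\in(0,1/(2N_i)]$ by

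$$
\operatorname{kl}\left(\frac1{2N_i}\,\Big\|\,p_i(I)\right)=I.
$$

The sum $\sum_i1/p_i(I)$ increases strictly and continuously from $2N$ to infinity. For $0<\varepsilon<1/(2N)$, let $I_A(\varepsilon)$ be the unique solution of

$$
\sum_{i=1}^r\frac1{p_i(I)}=\frac1\varepsilon. \tag{6}
$$

**Theorem 7.1 (Optimal exponent).** *Put $I=I_A(\varepsilon)$.*

*(a) Every policy with budget $\mathbf n$ and worst-state error at most $\varepsilon$ can be converted into one with budget $k\mathbf n+\mathbf1$ and worst-state error at most $e^{-kI}$.*

*(b) There is a model with $2N$ states in which budget $\mathbf1$ suffices for error $\varepsilon$, while every policy of budget $k\mathbf1$ has worst-state error at least $e^{-kI-C\sqrt k}/(4N)$. Here $C$ depends only on $A$ and $\varepsilon$.*

*Proof.* Write $p_i=p_i(I)$.

(a) Place a first request $e$ in class $i$ if $\varphi(e)$ begins with $g_i$. Place immediate reports in class 1. The class probabilities $w_i$ do not depend on the state. By (6), some $i$ has $w_i\ge\varepsilon/p_i$.

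Conditioned on that class, the policy has error at most $\varepsilon/w_i\le p_i$ at every state. Execute $g_i$ and run the amplifier from that node on $k$ conditioned copies. The proof of Theorem 4.1 applies with $N_i$ in place of $N$ and gives $e^{-kI}$.

(b) Start with model (3). Let $H_i$ be the $2N_i$ states whose leaf begins with $g_i$. Under $h\in H_i$, let each reading of $g_i$ also return a fresh *hint* in $H_i$. The hint equals $h$ with probability $p_i$ and is otherwise uniform on $H_i\setminus\{h\}$. No other reading carries a hint.

Choose $i$ with probability $\varepsilon/p_i$ and read $g_i$. Let $h'$ be the hint, or a fixed member of $H_i$ if there is none. Continue with $D_{h'}$, whose first query has just been made. This policy errs exactly when $h'$ is the true state. At every state that event has probability $\varepsilon$.

For the lower bound, compare with a null model in which hints are uniform on $H_i$. A hint is present exactly when $r_{g_i}$ is the one-letter word $g_i$, so null hints can be generated from the answers (3) and private coins. By Lemmas 3.1 and 5.1, any policy has null error at least $1/(2N)$ at some state $h\in H_i$.

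Draw the $k$ potential hints at $h$ in advance. Their actual-to-null log likelihood ratio is a sum of $k$ independent bounded variables, each with null mean

$$
-\operatorname{kl}\left(\frac1{2N_i}\,\Big\|\,p_i\right)=-I.
$$

For suitable $C$, Chebyshev's inequality puts this sum above $-kI-C\sqrt k$ with null probability at least $1-1/(4N)$. That event meets the error event in null probability at least $1/(4N)$. Changing measure proves the bound. □

The two parts show that $I_A$ is independent of the chosen cover. For the latch it is $\operatorname{kl}(\frac14\|\varepsilon)$. For any $s$ of $m$ tests it is $\operatorname{kl}(\frac m{2N}\|m\varepsilon)$. Unrestricted access recovers the majority-vote exponent $\operatorname{kl}(\frac12\|\varepsilon)$.

## 8 Order complexes and Boolean tests

In [3, Section 5], the states form a finite poset $P$, and each test has a nominal bit $q_e:P\to\{0,1\}$. The order $P_J$ retains $u\le v$ when $q_e(u)\le q_e(v)$ for all $e\in J$. Test $e$ is legal when the inclusion of order complexes

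$$
\Delta(P_{J\cup\{e\}})\hookrightarrow\Delta(P_J)
$$

is a homotopy equivalence. Restricting to these rules does not improve the worst threshold. Requiring a common noise rate does.

### 8.1 Realizing a feasible family

**Lemma 8.1.** *For every family $\mathcal F\ni\varnothing$, there is a finite poset $G$ with Boolean tests whose order-complex rule agrees with (5) at every $J\in\mathcal F$. Adding isolated points does not change the rule.*

*Proof.* For each $K\notin\mathcal F$, form one block per test $e$.

- If $e\in K$, use $u<v$ with $q_e(u)=1$ and $q_e(v)=0$. Executing $e$ changes an interval into two points.
- If $e\notin K$, use $a,b<c,d$ with $q_e(a)=q_e(d)=1$ and $q_e(b)=q_e(c)=0$. Executing $e$ changes a circle into a path.

Let $G_K$ stack these blocks in a fixed order, each entirely below the next. Set $q_e=0$ below its own block and $q_e=1$ above it. Test $e$ then deletes a relation only inside its own block, so $\Delta((G_K)_J)$ is the join of the block complexes.

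For $J=K$, this is a join of spheres and hence a sphere. For $J\ne K$, some factor is contractible, and so is the join.

Let $G$ be the disjoint union of the $G_K$. At $J\in\mathcal F$, every piece is contractible. All remain contractible after $e$ exactly when $J\cup\{e\}\in\mathcal F$, which is therefore the condition for a homotopy equivalence. Isolated points are never affected. □

Add the states of (3) to $G$ as isolated points with nominal bits zero, encoding their answers by distinct flip rates in $(0,1/2)$. Give the points of $G$ label zero and one further flip rate in that interval. The first query of each $D_h$ recognizes those points, so the floor remains $1/(2N)$. Thus $1/(2\,m!)$ occurs under an order-complex rule with state-dependent noise.

### 8.2 A common noise rate

**Theorem 8.2 (Boolean threshold).** *Suppose $m$ Boolean tests are read through a common binary symmetric channel with flip rate in $(0,1/2)$. Every positive floor is at least $2^{-m}$. There is an absolute constant $C$ such that, for all sufficiently large $m$, some order-complex model has floor in $(0,C2^{-m}]$.*

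The first assertion is essentially [3, Corollary 5.3]. For the second, a constant fraction of all $2^m$ signatures must each be a possible location of the only mistake. We use a parity condition to encode the query order in the answers. Side branches allow any violation of that condition to be exploited.

*Proof.* If differently labelled states share a signature, the floor is at least $1/2$. Otherwise merge equal signatures, leaving at most $2^m$ states. A positive floor means that every oracle tree errs, and Lemma 3.1 gives the lower bound.

*Working sets.* Fix $n\ge2$ and write $[i]=\{1,\dots,i\}$. There are two kinds of working set:

$$
[i]\quad(0\le i\le n),\qquad
[a-1]\cup\{t,\dots,i\}\quad(1\le a<t\le i\le n,\ \ i-a\le n-i+1).
$$

Put $f(J)=0$ for the first kind and $f(J)=1$ for the second. Let $d(J)=n-\max J$, with $\max\varnothing=0$. At most $1+(d+1)(d+2)/2\le(d+2)^2$ working sets have $d(J)=d$.

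Choose an integer $\kappa$, independent of $n$, with

$$
\sum_{d\ge0}(d+2)^2\,2^{-\lfloor d/3\rfloor}\le2^\kappa.
$$

By Kraft's inequality, the working sets have prefix-free binary codewords $\tau_J$ of lengths $\lambda_J=\kappa+\lfloor d(J)/3\rfloor$.

*The rule.* Use tests $1,\dots,L$, where $L=n+3\kappa+6$, and two markers $u_0,u_1$. Counting from the right, name the three tests in

$$
B_j=\{L-3j+1,\ L-3j+2,\ L-3j+3\}
$$

as $z_j,w_j^0,w_j^1$. These blocks may overlap $[n]$. However, $L-3(\lambda_J+2)\ge\max J$, so

$$
J\text{ is disjoint from }B_1,\dots,B_{\lambda_J+2}. \tag{7}
$$

The *exit list* of $J$ is

$$
u_{|J|\bmod2},\ z_1,\ w_1^{\tau_J(1)},\ \dots,\ z_{\lambda_J},\ w_{\lambda_J}^{\tau_J(\lambda_J)}.
$$

Let $\mathcal F$ consist of every working set together with any initial portion of its exit list, possibly empty. Use rule (5).

No working set contains a marker or $z_1$. A move from a working set therefore either reaches another working set or begins its own exit list.

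We check that an exit cannot be abandoned. Let $Y=J\cup X$ and $Y'=J'\cup X'$ have nonempty exit portions $X,X'$, and suppose $Y'$ adds one test to $Y$. Let $s,s'$ count the $z$-tests in $X,X'$. By (7), $Y$ contains $z_1,\dots,z_s$ but neither $z_{s+1}$ nor $z_{s+2}$, and similarly for $Y'$. Hence $s\le s'\le s+1$.

Deleting the markers and $B_1,\dots,B_{s+1}$ from $Y,Y'$ leaves $J,J'$. Thus $J\subseteq J'$, with at most one additional element. Their markers agree, so their sizes have equal parity. Therefore $J=J'$, as required.

*The states.* Take all triples $(J,\alpha,b)$, where $J$ is a working set, $\alpha\in\{0,1\}^J$ has parity $f(J)$, and $b\in\{0,1\}$ is the label. Call $J$ the *type*. The nominal bits are $\alpha$ on $J$ and

$$
z_j=\tau_J(j),\qquad w_j^{1-\tau_J(j)}=b\qquad(j\le\lambda_J).
$$

All other bits are zero. This is well defined by (7).

On a state of type $J$, the exit of $J$ reveals nothing about $b$. On a state of another type, let $j$ be the first position at which the two codewords differ. It is also the first position with $z_j\ne\tau_J(j)$, and the next test returns $b$. The exit therefore either reveals the label or certifies that the type is $J$.

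*Every tree errs.* Answer each query that leads to a working set $J$ with the bit that makes the total parity $f(J)$. The tree eventually stops or begins an exit at some working set $J$, having received answers $\alpha$. The states $(J,\alpha,0)$ and $(J,\alpha,1)$ then have identical complete transcripts.

*Many states can be the only mistake.* For an even-parity string $y\in\{0,1\}^n$, pair the positions of its first and second ones, its third and fourth ones, and so on. Call $y$ *good* if every pair $a<i$ satisfies $i-a\le n-i+1$.

A violating pair ending at $i=n-d$ forces $y_i=1$ and the preceding $d+1$ bits to be zero. This fixes $d+2$ bits and leaves at least one unfixed, so it occurs for at most a fraction $2^{-d-2}$ of even strings. Summing over $d\ge0$ shows that at least $2^{n-2}$ strings are good.

Fix a good $y$ and a bit $b$. Process $[n]$ from left to right. Query positions outside the paired intervals singly, and query each paired interval in the reverse order $i,i-1,\dots,a$. Every intermediate set $J$ is a working set, and $y|_J$ has parity $f(J)$.

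At the first answer differing from $y$, take the current exit. The observed parity is wrong for the current type, so the exit reveals the label. If all answers agree with $y$, take the exit of $[n]$. Report the label if it is revealed, and $1-b$ otherwise.

This tree errs only at $([n],y,b)$. Mixing these trees uniformly and applying Lemma 3.1 gives a positive floor at most $2^{-(n-1)}$.

*Order-complex realization.* Add these states as isolated points to the poset $G$ of Lemma 8.1, and label $G$ by zero. Add one test equal to one on $G$ and zero elsewhere. It deletes no relation, so it is always legal and changes no other permission. Querying it first preserves the upper bound. It is constant on the original states, so every tree still errs.

There are now $m=n+3\kappa+9$ tests, and the floor is at most $2^{3\kappa+10}\,2^{-m}$. □

## 9 Conclusions and open boundaries

Under irreversible access, the width $N$ plays three roles. It sets the amplification threshold $1/(2N)$, it makes $2N$ the largest size of a minimal obstruction, and its distribution over first tests determines the optimal error exponent. The threshold and exponent guarantees hold for hypothesis sets of any size.

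The contract requires fresh readings and legal repetition, so depletion and changing faults lie outside it. Theorem 7.1 is a worst-case statement about separate budgets for each test. It does not determine the exponent for a pooled or expected budget. For Boolean tests with common noise, we have found the extremal order but neither its leading constant nor the exact threshold of each individual rule.

## A Claim and attribution ledger

| Claim | Location | Scope and attribution |
|---|---|---|
| Oracle reduction | Lemma 3.1 | From [3]; finite models |
| Amplifier and sharp threshold | Theorems 4.1, 5.2 | Proved here for every rule and arbitrary $H$ |
| Obstruction size $2N$ | Corollary 5.3 | Value determined here; general link to voting from [2] |
| Flag formula | Theorem 6.1 | Proved here for subset-closed rules |
| Optimal exponent | Theorem 7.1 | Proved here; standard change of measure, compare [11] |
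| Boolean order $2^{-m}$ | Theorem 8.2 | Lower bound from [3]; matching construction given here |
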